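# On the recovery of images with smooth edges from their multiresolution support by convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive discrepancy term compares an estimate with the significant wavelet coefficients of the data. We show that, for piecewise smooth images whose edges have no corners or junctions, the discarded coefficients can largely be recomputed by minimizing one convex functional. Level-dependent thresholding in a fixed Daubechies basis leaves $O(N)$ coefficients, and the data may be perturbed by half a threshold. For plane images that are $C^2$ away from a $C^2$ edge, every minimizer has squared $L^2$ error $O(N^{-2})$, whereas $N$-term wavelet expansions are limited to $N^{-1}$. No lower bound on the contrast is needed, and the analogous result holds in dimensions 3 and 4. In any dimension $n\ge2$ and for any integer $\alpha\ge2$, a second functional gives $O(N^{-\alpha/(n-1)})$, provided the edge is $C^\alpha$, the image is $C^{2\alpha-2}$ on each side, and the contrast is bounded below. After quantization, these bounds are optimal among all codes up to a logarithmic factor.

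## 1. Introduction

An object $f$ is to be estimated from an observation $g=Tf+\xi$, where $T$ is linear and $\xi$ is a perturbation. A common approach is to minimize a convex functional

$$\mathbf J(u)=\mathbf J_{disc}(Tu,g)+\gamma\,\mathbf J_{reg}(u).$$

Starck, Murtagh and Bijaoui [2] proposed to measure the discrepancy only on the *multiresolution support*, the set of significant wavelet coefficients of $g$. Anthoine [1] analyzed this idea in the framework of [3] and showed that it can lose information. This raises a basic question: how much of an image can a convex functional recover from its significant coefficients?

The standard test is a "cartoon", a plane image that is $C^2$ away from a $C^2$ edge. The sum of $N$ wavelet terms has squared error of order $N^{-1}$, while the best possible exponent is $2$ [4; 5; 6]. This gap motivated curvelets and shearlets, for which thresholding gives $N^{-2}(\log N)^3$ [4; 5]. It also motivated encoders that search for the edge and transmit its geometry [7; 8; 9], some of which exploit edges smoother than $C^2$.

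We show that the gap can be closed by changing only the decoder. The encoder thresholds an ordinary wavelet transform, with thresholds that depend on the level but not on the image, and retains $O(N)$ coefficients. The decoder minimizes a convex functional. For images on $\mathbb R^n$ with closed smooth edges, and perturbations of at most half a threshold, every minimizer $u$ satisfies:

(i) $\|u-f\|_2^2\le CN^{-\alpha/(n-1)}$ for all integers $n,\alpha\ge2$, if the edge is $C^\alpha$, the pieces are $C^{2\alpha-2}$ and the contrast is bounded below (Theorem 3.4);

(ii) $\|u-f\|_2^2\le CN^{-2/(n-1)}$ for $2\le n\le4$, if the edge and the pieces are $C^2$, with no condition on the contrast (Theorem 4.1, with a different regularization term).

Filling in discarded coefficients by minimizing the total variation goes back to [10; 11; 12], and a higher-order version is studied in [13]. To our knowledge, the optimal rate on cartoons has not been proved for a method of this kind. That local averages locate an edge below their own resolution is the principle of subcell resolution [14; 15]. The closest quantitative results are those of Cohen, Dolbeault, Mula and Somacal [16; 17], who recover indicator functions to high order from cell averages by locally fitting explicit interfaces. For total variation, De Castro, Duval and Petit [18] prove stability of the edges of piecewise constant images under a non-degenerate source condition. Here the images are piecewise smooth, no interface is parametrized, and the dual certificate is constructed.

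Our regularization terms use the chain of auxiliary fields of total generalized variation [19], leave a bounded derivative unpenalized as in [20], and couple all orders in the manner of joint sparsity [21]. The use of a certificate with a quadratic maximum on the singular set comes from the theory of super-resolution [22].

Section 2 recalls the adaptive projections of [1]. Section 3 defines our functionals and proves (i), and section 4 proves (ii). Section 5 treats operators and discretization, and section 6 gives the application to coding.

## 2. The adaptive projections of [1]

Given an orthonormal basis $\{\psi_\lambda\}$ and thresholds $\tau_\lambda$, write $u_\lambda=\langle u,\psi_\lambda\rangle$. The adaptive projection of [1] is

$$\mathrm M_{g,\tau}u=\sum_{\lambda:\ |g_\lambda|>\tau_\lambda}u_\lambda\psi_\lambda ,$$

and the associated functional is $\|\mathrm M_{g,\tau}(Tu-g)\|^2$ plus a weighted $l_p$ term.

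Two observations of [1] guide our construction. First, this discrepancy term places no restriction on $Tu$ outside the support, which may cause inconsistency. The remedy in [1] is to damp these coefficients, which requires knowing their values. We use only the fact that they are below the threshold. Second, if $T=\mathrm{Id}$ and the $l_p$ term is taken in the same basis, the minimizer vanishes outside the support. It is then subject to the $N$-term wavelet barrier. We therefore need a regularization term that couples the scales.

## 3. Convex completion of the multiresolution support

We take $T=\mathrm{Id}$ until section 5. Tensors carry the Euclidean norm, and differentiation adds an index in the last position.

### 3.1. Images and thresholds

Fix integers $n,\alpha\ge2$ and a number $A\ge1$. Put

$$k=2\alpha-2,\qquad \Omega=[0,1]^n,\qquad \Omega'=[-1,2]^n .$$

**Definition 3.1** *The class $\mathcal C^\alpha(A)$ consists of the functions $f=f_0+f_1\mathbf 1_E$ such that:*

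*(i) $f_0,f_1\in C^k(\mathbb R^n)$, their derivatives of orders $0,\dots,k$ have norm at most $1$, and $f_0$ vanishes outside $\Omega$;*

*(ii) $E\subset\Omega$ is open and nonempty, and the signed distance $d$ to $\Gamma=\partial E$, positive in $E$, is $C^\alpha$ on $\{|d|<1/A\}$, with derivatives of orders $1,\dots,\alpha$ bounded by $A$.*

*The subclass $\mathcal C^\alpha_+(A)$ is defined by the further condition $|f_1|\ge1/A$ on $\Gamma$.*

For $n=\alpha=2$, the class $\mathcal C^2(A)$ is the usual cartoon model. Let $\nu=\nabla d$ and let $\sigma$ be the surface measure of $\Gamma$. We use the following standard consequences of (ii). Near $\Gamma$ we have $|\nu|=1$ and $\partial_\nu\nu=0$. In a ball of fixed radius around each of its points, $\Gamma$ is a graph over its tangent plane with bounded second derivatives. Finally, $\sigma(B(x,r))\le Cr^{n-1}$ for all $r$, and $\{|d|<r\}$ has volume at most $Cr$ for $r\le1$.

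Let $\{\psi_\lambda\}$ be a tensor-product Daubechies basis of $L^2(\mathbb R^n)$ of class $C^{k+1}$ [23]. The level of $\lambda$ is $j\ge0$, and level $0$ includes the scaling functions. For an integer $J\ge1$, set

$$h=2^{-J},\qquad N=h^{-(n-1)} .$$

Let $P$ be the orthogonal projection onto the levels $j<J$. It reproduces polynomials of degree less than $k$. Its kernel is bounded by $Ch^{-n}$ and vanishes for $|x-y|_\infty\ge\ell_0$, where $\ell_0$ is a fixed multiple of $h$. Hence, for a cube $Q$ of side at least $\ell_0$ and a polynomial $q$ of degree less than $k$,

$$\|\varphi-P\varphi\|_{L^r(Q)}\le C\|\varphi-q\|_{L^r(3Q)},\qquad 1\le r\le\infty . \tag{1}$$

Here $3Q$ is the concentric open cube with three times the side.

Let $\Lambda_J$ be the set of indices with $j<J$ whose supporting cube meets $\Omega'$. For $\lambda\in\Lambda_J$, put

$$\tau_\lambda=C_0\,2^{-(n/2+k)\max(j,\,J/2)} . \tag{2}$$

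Using the vanishing moments, we choose $C_0$ so that $|\varphi_\lambda|\le\frac12C_02^{-(n/2+k)j}$ whenever $j\ge1$ and $|D^k\varphi|\le2$ on the supporting cube of $\psi_\lambda$. We assume that the data satisfy

$$|g_\lambda-f_\lambda|\le\tau_\lambda/2,\qquad\lambda\in\Lambda_J . \tag{3}$$

The decoder receives only $\bar g=\mathrm M_{g,\tau}g$, all indices outside $\Lambda_J$ being discarded.

### 3.2. The functionals

Our adaptive discrepancy term is

$$\mathbf J_{disc}(u)=\sum_{\lambda\in\Lambda_J}\Big(\frac{|u_\lambda-\bar g_\lambda|}{\tau_\lambda}-2\Big)_+^2 .$$

It vanishes at $f$, because $|f_\lambda-\bar g_\lambda|\le\frac32\tau_\lambda$. The regularization terms involve a length $H=Lh$, where $L$ is a large constant.

**Definition 3.2** *A chain is a tuple $v=(v_0,\dots,v_k)$, where $v_i$ is a tensor field of order $i$ that vanishes outside $\Omega'$ and satisfies $|v_i|\le2$, and $v_i\in BV(\mathbb R^n)$ for $i<k$. We associate with it the measures*

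$$\mu_i=Dv_i-v_{i+1}\,dx\quad(0\le i<k),\qquad \boldsymbol\mu=(\mu_0,H\mu_1,\dots,H^{k-1}\mu_{k-1}),\qquad m=|\boldsymbol\mu| .$$

Thus $m$ is the variation of one vector measure, which collects the defects of all orders. For $0<\gamma\le1$ we minimize over chains the functional

$$\mathbf J_\Psi(v)=\mathbf J_{disc}(v_0)+\gamma\,\Psi(m),$$

and the estimate is $u=v_0$. The two choices of $\Psi$ are

$$\Psi_1(m)=m(\mathbb R^n),\qquad \Psi_2(m)=\iint G(x-y)\,dm(x)\,dm(y),$$

where $G(x)=(\pi H^2)^{-(n-1)/2}e^{-|x|^2/H^2}$.

The image $f$ has the chain $v_i^f=D^if_0+\mathbf 1_ED^if_1$, for which

$$\mu_i^f=(D^if_1\otimes\nu)\,\sigma,\qquad m^f=\Big(\sum_{i<k}H^{2i}|D^if_1|^2\Big)^{1/2}\sigma . \tag{4}$$

**Proposition 3.3** *If $f\in\mathcal C^\alpha(A)$ and (3) holds, then $\bar g$ has at most $CN$ nonzero coefficients. Both $\mathbf J_{\Psi_1}$ and $\mathbf J_{\Psi_2}$ are convex and attain their minimum.*

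**Proof of Proposition 3.3:** There are $O(2^{nJ/2})=O(N)$ indices with $j\le J/2$. If $j>J/2$ and the supporting cube misses $\Gamma$, then $|f_\lambda|\le\tau_\lambda/2$, so $\bar g_\lambda=0$. At level $j$, only $O(2^{(n-1)j})$ supporting cubes meet $\Gamma$. This proves the count.

The kernel $G$ is positive and positive definite. So both choices of $\Psi$ are convex and nondecreasing on positive measures, which gives convexity of $\mathbf J_\Psi$.

Along a minimizing sequence the mass of $m$ is bounded. By compactness in $BV$ [24], a subsequence converges in $L^1$ for $i<k$ and weak-$*$ in $L^\infty$ for $i=k$. We may also assume that the measures $m$ converge weak-$*$. Their limit dominates the variation measure of the limit chain. Since $\Psi$ is nondecreasing and continuous along this sequence, the limit chain is a minimizer. ∎

### 3.3. Recovery theorem

**Theorem 3.4** *Let $n,\alpha\ge2$ be integers. There are constants $L$ and $C$, depending only on $n,\alpha,A$ and the wavelet, with the following property. For all $J\ge1$, $\gamma\in(0,1]$, $f\in\mathcal C^\alpha_+(A)$ and data satisfying (3), every minimizer $v$ of $\mathbf J_{\Psi_1}$ satisfies*

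$$\|v_0-f\|_2^2\le C\,N^{-\alpha/(n-1)} .$$

The proof has two parts. In section 3.4 we bound the error by moments of the distance to $\Gamma$ under $m$. In sections 3.5 and 3.6 we construct a dual field that forces these moments to be small.

Constants $C$, $c$ and $O(\cdot)$ may depend on $n,\alpha,A$ and the wavelet. They do not depend on $L$ until $L$ has been fixed. We take $L$ large, and then $J$ so large that $H$ is small and $JH\le1$. The finitely many remaining values of $J$ are covered by $|v_0-f|\le4$.

The only property of a minimizer that we use is

$$\mathbf J_\Psi(v)\le\gamma\big(\Psi(m^f)+H^k\big). \tag{5}$$

Since $\Psi(m^f)\le C$, it implies

$$\Psi(m)\le\Psi(m^f)+H^k,\qquad |(v_0-f)_\lambda|\le C\tau_\lambda\quad(\lambda\in\Lambda_J). \tag{6}$$

In sections 3.4 and 3.5 we assume only that $f\in\mathcal C^\alpha(A)$ and that the second bound in (6) holds. These sections therefore apply to both functionals.

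### 3.4. Control of the error by the measure $m$

Put $F=P(v_0-f)$. By (6), $\|D^lF\|_\infty\le C\sum_{j<J}2^{(n/2+l)j}\,2^{-(n/2+k)\max(j,J/2)}$ for $l\le k+1$. Therefore

$$\|F\|_\infty\le Ch^{k/2},\qquad \|D^kF\|_\infty\le CJ,\qquad \|D^{k+1}F\|_\infty\le C/h . \tag{7}$$

Define $e_i=v_i-v_i^f-D^iF$ for $0\le i\le k$. Then

$$De_i=e_{i+1}\,dx+\mu_i-\mu_i^f\ \ (i<k),\qquad Pe_0=0,\qquad |e_0|\le C,\qquad |e_k|\le CJ . \tag{8}$$

These fields are supported in a fixed bounded set. Since $k\ge\alpha$,

$$\|v_0-f\|_2^2=\|F\|_2^2+\|e_0\|_2^2\le Ch^\alpha+\|e_0\|_2^2 . \tag{9}$$

Let $p=n/(n-1)$. The first lemma concerns cubes away from the edge.

**Lemma 3.5** *Let $Q$ be a cube of side $\ell\in[\ell_0,H]$ with $3Q\cap\Gamma=\emptyset$. Then*

$$\|e_0\|_{L^1(Q)}\le\ell\,\|e_0\|_{L^p(Q)}\le C\big(\ell\,m(3Q)+\ell^{n+k}\big), \tag{10}$$

$$\sum_{i\le k}\ell^i\|e_i\|_{L^1(Q)}\le C\big(\ell\,m(3Q)+J\ell^{n+k}\big). \tag{11}$$

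**Proof of Lemma 3.5:** Let $U$ be an open cube of side $\ell$ or $3\ell$. Let $w_i$ be tensor fields of order $i$ on $U$, with $w_0,\dots,w_{k-1}\in BV(U)$ and $w_k\in L^1(U)$. We claim that some polynomial $q$ of degree less than $k$ satisfies

$$\ell\|w_0-q\|_{L^p(U)}+\sum_{i<k}\ell^i\|w_i-D^iq\|_{L^1(U)}\le C\Big(\sum_{i<k}\ell^{i+1}|Dw_i-w_{i+1}|(U)+\ell^k\|w_k\|_{L^1(U)}\Big). \tag{12}$$

By scaling, take $\ell=1$. Suppose that the bound fails for the sum on the left. Then there is a sequence for which the right side tends to $0$ and the minimum of this sum over $q$ equals $1$. Subtract the minimizing polynomial and its derivatives. The fields with $i<k$ are then bounded in $BV$, so a subsequence converges in $L^1$. The limit satisfies $Dw_i=w_{i+1}$ and $w_k=0$, so it consists of the derivatives of a polynomial of degree less than $k$. This contradicts the normalization. The $L^p$ term follows from the embedding $BV(U)\subset L^p(U)$.

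Apply (12) on $3Q$ to $w_i=v_i-v_i^f$. Here $|w_k|\le4$ and $\ell^i|\mu_i|\le m$. Together with (1) and Hölder's inequality, this gives (10).

Next apply (12) on $Q$ to $w_i=e_i$. By (10), the resulting polynomial has $L^1(Q)$ norm bounded by the right side of (11). Equivalence of norms on polynomials gives the same bound for each $\ell^i\|D^iq\|_{L^1(Q)}$, and (11) follows. ∎

Near the edge we use the notation

$$t=d/H,\qquad S=\{|t|<5\},\qquad X_l=\int_S|t|^l\,dm,\qquad I_{i,l}=H^{i-1}\int_{|t|<2}|t|^l|e_i|\,dx .$$

**Lemma 3.6** *For $0\le i\le k$ and $l\in\{0,1\}$, we have $I_{i,l}\le C(X_{l+1}+JH^k)$.*

**Proof of Lemma 3.6:** Cover $\{2\le|t|\le4\}$ by $O(H^{1-n})$ grid cubes of side $H/(3\sqrt n)$. Their triples lie in $\{1<|t|<5\}$ and have bounded overlap. By (11),

$$O_i:=H^{i-1}\int_{2\le|t|\le4}|e_i|\le C(X_{l+1}+JH^k).$$

Let $\theta$ be the odd Lipschitz function that equals $t|t|^l$ on $[0,2]$, is affine on $[2,4]$ and vanishes beyond $4$. The divergence of $\theta(t)\nu$ is $H^{-1}\theta'(t)+\theta(t)\Delta d$. It is at least $|t|^l/(2H)$ on $\{|t|<2\}$, and it is $O(1/H)$ elsewhere. For $i<k$, integration by parts gives

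$$\int|e_i|\operatorname{div}(\theta(t)\nu)\,dx\le\int|\theta(t)|\,d|De_i| .$$

Since $\theta(t)$ vanishes on $\Gamma$, the measure $\mu_i^f$ in (8) does not contribute. Multiplying by $H^i$, we obtain

$$I_{i,l}\le C\,(O_i+X_{l+1}+I_{i+1,l}+O_{i+1}).$$

As $I_{k,l}\le CJH^k$, downward induction on $i$ concludes the proof. ∎

### 3.5. Dual fields

We first construct the profile of the dual field across the edge.

**Lemma 3.7** *There are $\delta\in(0,1)$ and an even function $\rho\in C_c^\infty(-1,1)$ with the following properties, where $\rho_0=\rho$ and $\rho_i(t)=\int_0^t\rho_{i-1}$:*

*(i) $\rho(0)=1$, and $\rho$ is a quadratic polynomial on $[-\delta,\delta]$;*

*(ii) $\rho_0,\dots,\rho_k$ are supported in $(-1,1)$;*

*(iii) $\sum_{i<k}\rho_i(t)^2\le e^{-4t^2}$ for all $t$.*

**Proof of Lemma 3.7:** Multiply $1-t^2$ by an even smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and supported in $[-\epsilon,\epsilon]$. The moments of orders $0,\dots,k-1$ of this product on $(0,\infty)$ are $O(\epsilon)$. Cancel them by adding an even smooth function of size $O(\epsilon)$ supported in $\{\frac12<|t|<1\}$. For small $\epsilon$, the result $\tilde\rho$ satisfies $|\tilde\rho(t)|\le1-t^2/2$ on $[-1,1]$.

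Put $\rho(t)=\tilde\rho(Mt)$ with $M^2=2k+8$. Then (i) holds, and the vanishing moments show that $\rho_0,\dots,\rho_k$ are supported in $[-1/M,1/M]$. On this interval $|\rho_i(t)|\le|t|$ for $i\ge1$. The sum in (iii) is therefore at most $1-M^2t^2/2+kt^2=1-4t^2\le e^{-4t^2}$. ∎

A *dual field* is a tuple $\zeta=(\zeta_0,\dots,\zeta_{k-1})$, where $\zeta_i$ is a $C^1$ tensor field of order $i$ supported in $\{|t|\le1\}$. With $|\zeta|^2=\sum_i|\zeta_i|^2$, we have

$$\langle\zeta,\boldsymbol\mu\rangle:=\sum_{i<k}H^i\int(\zeta_i\otimes\nu)\cdot d\mu_i\ \le\ \int|\zeta|\,dm . \tag{13}$$

Let $\mathcal D=\partial_\nu+\Delta d$, where $\Delta d$ acts by multiplication. With the convention $\zeta_{-1}=\zeta_k=0$, define the residuals

$$R_i=H\,\mathcal D\zeta_i+\zeta_{i-1}\otimes\nu,\qquad 0\le i\le k .$$

**Lemma 3.8** *Suppose that $\zeta_{k-1}=\rho_{k-1}(t)\Theta+O(H)$, where $\Theta$ is bounded in $C^1(S)$. Then*

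$$\langle\zeta,\boldsymbol\mu^f-\boldsymbol\mu\rangle=\sum_{i<k}H^{i-1}\int R_i\cdot e_i\,dx+O(LH^k).$$

**Proof of Lemma 3.8:** By (8) and integration by parts, the left side equals $\sum_{i\le k}H^{i-1}\int R_i\cdot e_i$. It remains to bound the term $i=k$, in which $e_k=(v_k-v_k^f)-D^kF$.

The support of $\zeta$ has volume $O(H)$, so $v_k-v_k^f$ contributes $O(H^k)$. The $O(H)$ part of $\zeta_{k-1}$, paired with $D^kF$, contributes $O(JH^{k+1})=O(H^k)$. For the remaining part, put $Y=(\Theta\otimes\nu)\cdot D^kF$. Since $\rho_{k-1}(t)=H\partial_\nu[\rho_k(t)]$, (7) gives

$$H^{k-1}\int\rho_{k-1}(t)\,Y=-H^k\int\rho_k(t)\,\mathcal DY=O(H^{k+1}/h)=O(LH^k).\qquad ∎$$

The residual $R_0$ will not be small. The next lemma controls it through $Pe_0=0$. It uses the fact that $\rho'$ is exactly linear near $0$.

**Lemma 3.9** *Let $\omega:\mathbb R^n\to[0,1]$ be $1$-Lipschitz. Let $\eta$ be supported in $\{|t|\le1\}$, with $|\eta|\le C\omega$. Suppose that $\eta=H^{-1}\eta_1+H\eta_2$ on $\{|t|<\delta\}$, where $\eta_1$ is bounded in $C^\alpha$ and $\eta_2$ is bounded in $C^{\alpha-2}$. Then*

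$$H^{-1}\Big|\int\eta\,e_0\Big|\le CH^{k/2}I_{0,0}+\frac CL\int_S(\omega+H)\,t^2\,dm+CH^k .$$

**Proof of Lemma 3.9:** Since $Pe_0=0$, we may replace $\eta$ by $\eta-P\eta$. Partition $\mathbb R^n$ into cubes $Q$ of side $\ell_0$. For large $L$, the oscillation of $t$ on $3Q$ is less than $\delta/4$.

If $Q$ meets $\{|t|\le\delta/2\}$, then $3Q\subset\{|t|<\delta\}$. By (1) and Taylor's formula, on $Q$ we have

$$|\eta-P\eta|\le C(H^{-1}h^\alpha+Hh^{\alpha-2})\le CH^{\alpha-1}=CH^{k/2}.$$

These cubes give the first term.

Every other cube on which $\eta-P\eta$ is nonzero satisfies $3Q\subset\{\delta/4<|t|<2\}$. There are $O(Hh^{-n})$ such cubes. On each of them, $|\eta-P\eta|\le C(\inf_{3Q}\omega+H)$. By (10), they contribute at most

$$CH^{-1}\Big(h\int_S(\omega+H)t^2\,dm+Hh^k\Big),$$

which gives the other two terms. ∎

### 3.6. Proof of Theorem 3.4

**a) Construction of the dual field.** On $S$ we have $|f_1|\ge1/(2A)$, so $s=\operatorname{sign}f_1$ is locally constant. On $S$, put

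$$a=\Big(\sum_{i\le\alpha-2}H^{2i}|D^if_1|^2\Big)^{1/2},\qquad b_i=\begin{cases}H^iD^if_1/a,&0\le i\le\alpha-2,\\0,&\alpha-2<i<k.\end{cases}$$

Then $|b|=1$. Let $b'=b-(s,0,\dots,0)$. Since $k-i\ge\alpha$ for $i\le\alpha-2$, the $C^\alpha$ norm of $b'$ is $O(H)$. In particular $|b_0|\ge\frac12$. Define

$$y_i=-b'_{i-1}\otimes\nu-H\mathcal Db'_i\quad(1\le i<k),\qquad y_0=\frac1{b_0}\Big(s\,b_1\cdot\nu-\sum_{i\ge1}b_i\cdot y_i\Big).$$

If $\alpha=2$, then $b'=y=0$. If $\alpha\ge3$, the $C^{\alpha-2}$ norm of $y$ is $O(H)$. In both cases the $C^1$ norm of $y$ is $O(H)$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\delta,\delta]$, and set

$$\zeta_i=(-1)^is\,\rho_i(t)\,\nu^{\otimes i}+\chi(t)\,(b_i'+t\,y_i),\qquad 0\le i<k. \tag{14}$$

**b) The norm of $\zeta$ has a quadratic maximum on $\Gamma$.** Freeze $s,\nu,b',y$ at a point, and regard (14) as a function of the real variable $t$. At $t=0$ its value is $b$ and its derivative is $y-(0,s\nu,0,\dots,0)$. This derivative is orthogonal to $b$ by the choice of $y_0$.

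Hence $|\zeta|^2-\sum_{i<k}\rho_i^2$ vanishes at $t=0$ together with its first derivative. Its second derivative is $O(H)$. By Lemma 3.7(iii), $|\zeta|^2\le e^{-4t^2}+CHt^2\le1-t^2/2$ for $|t|\le1$. Thus, everywhere,

$$1-|\zeta|\ge\tfrac14\min(1,t^2).$$

On $\Gamma$ we have $\zeta=b$. By (4) and the bound $a\ge1/A$ on $\Gamma$,

$$\langle\zeta,\boldsymbol\mu^f\rangle=\int a\,d\sigma\ge m^f(\mathbb R^n)-CH^{2\alpha-2}.$$

Put $\mathcal E=H^k+\int\min(1,t^2)\,dm$. The last two displays, with (6) and (13), give

$$\mathcal E\le CH^k+4\,\langle\zeta,\boldsymbol\mu^f-\boldsymbol\mu\rangle . \tag{15}$$

Since $m(\mathbb R^n)\le C$, we have $X_1\le C\sqrt{\mathcal E}$ and $X_2\le C\mathcal E$. Lemma 3.6 and $JH\le1$ then give

$$I_{0,0}\le C\sqrt{\mathcal E},\qquad HI_{i,1}\le C(H\mathcal E+H^k). \tag{16}$$

**c) The residuals.** Using $\partial_\nu\nu=0$, $H\partial_\nu t=1$ and $\chi'(t)=O(|t|)$, we find

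$$H\mathcal D\zeta_i=(-1)^is\,(\rho_i'+H\rho_i\Delta d)\,\nu^{\otimes i}+\chi\,(y_i+H\mathcal Db_i')+O(H|t|).$$

Let $1\le i<k$. The term containing $\rho_i'=\rho_{i-1}$ cancels the first term of $\zeta_{i-1}\otimes\nu$. By the definition of $y_i$, the term containing $\chi$ cancels $\chi\,b'_{i-1}\otimes\nu$. Since $\rho_i(t)=O(|t|)$, we obtain

$$R_i=O(H|t|),\qquad 1\le i<k .$$

For $i=0$, we use $\rho-\chi=O(|t|)$ and $\mathcal Db_0=s\Delta d+\mathcal Db_0'$ to get

$$R_0=\eta+O(H|t|),\qquad \eta=s\rho'(t)+\chi(t)\,(y_0+H\mathcal Db_0).$$

Lemma 3.9 applies to $\eta$, with $\omega=1$, $\eta_1=s\rho''(0)\,d$ and $\eta_2=y_0/H+\mathcal Db_0$.

**d) Conclusion.** Combining (15) and (16) with Lemmas 3.8 and 3.9, we obtain

$$\mathcal E\le CLH^k+CH^{k/2}\sqrt{\mathcal E}+C(L^{-1}+H)\,\mathcal E .$$

Fix $L$ large and take $J$ large, so that the last term is at most $\mathcal E/2$. Constants may now depend on $L$, and $\mathcal E\le Ch^k$. By (16),

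$$\int_{|t|<2}|e_0|=HI_{0,0}\le Ch^{1+k/2}=Ch^\alpha .$$

Summing (10) over the $O(h^{-n})$ grid cubes of side $\ell_0$ that meet both $\{|t|\ge2\}$ and the support of $e_0$, we get

$$\int_{|t|\ge2}|e_0|\le C(h\mathcal E+h^k)\le Ch^\alpha .$$

Since $e_0$ is bounded, (9) gives $\|v_0-f\|_2^2\le Ch^\alpha=CN^{-\alpha/(n-1)}$. ∎

## 4. Edges of vanishing contrast via a quadratic regularization term

The usual cartoon model allows the jump $f_1$ to vanish or change sign along the edge, and the field (14) is then unavailable. The term $\Psi_2$ removes this difficulty. Its derivative at $m^f$ is a weight of the size of the local contrast, so the dual field can be taken proportional to $f_1$.

### 4.1. Recovery theorem

**Theorem 4.1** *Let $\alpha=2$ and $2\le n\le4$. There are constants $L$ and $C$, depending only on $n$, $A$ and the wavelet, with the following property. For all $J\ge1$, $\gamma\in(0,1]$, $f\in\mathcal C^2(A)$ and data satisfying (3), every minimizer $v$ of $\mathbf J_{\Psi_2}$ satisfies*

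$$\|v_0-f\|_2^2\le C\,N^{-2/(n-1)} .$$

Throughout this section $k=2$. We need one more lemma.

**Lemma 4.2** *If $\varphi$ is bounded in $C^2(\mathbb R^n)$, then for $x\in S$ and $t=d(x)/H$,*

$$\int G(x-z)\varphi(z)\,d\sigma(z)=\varphi(x)\,e^{-t^2}+O(H|t|+H^2).$$

**Proof of Lemma 4.2:** Choose coordinates in which the point of $\Gamma$ nearest to $x$ is the origin and $x=(0,d)$. Near the origin, $\Gamma$ is a graph $z=(z',O(|z'|^2))$ with area element $1+O(|z'|^2)$. On this graph,

$$|x-z|^2=d^2+|z'|^2+O(|d||z'|^2+|z'|^4).$$

In a small ball of fixed radius, the remainder is at most $|z'|^2/2$ in absolute value. Contributions from outside this ball are exponentially small in $1/H$. Dropping the remainder therefore changes the integral by at most

$$CH^{1-n}\int H^{-2}\big(|d||z'|^2+|z'|^4\big)e^{-|z'|^2/(2H^2)}dz'\le C(|d|+H^2).$$

The product of $\varphi(z)$ and the area element is $\varphi(0)$, plus a linear function of $z'$, plus $O(|z'|^2)$. The linear term integrates to zero and the last term contributes $O(H^2)$. Finally, $\varphi(0)=\varphi(x)+O(|d|)$. ∎

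### 4.2. Proof of Theorem 4.1

Write $B(m,m')=\iint G(x-z)\,dm(x)\,dm'(z)$. For a suitable $c_n>0$, the function $K(x)=c_nH^{1/2-n}e^{-2|x|^2/H^2}$ satisfies $K*K=G$. So $B(m',m')=\|K*m'\|_2^2$ for every finite signed measure $m'$. Put

$$m^0=|f_1|\,\sigma,\qquad W=G*m^0,\qquad Z=\int f_1^2\,d\sigma .$$

Lemma 4.2 with $\varphi=f_1$ gives

$$W\ge|f_1|e^{-t^2}-C(H|t|+H^2)\quad\text{on }S . \tag{17}$$

With $\varphi=1$, it gives $G*\sigma\le1+CH^2$ on $\Gamma$. Schur's test and (4) then yield

$$B(m^0,m^0)\le B(m^f,m^f)\le Z+CH^2 . \tag{18}$$

The quantity to be estimated is now

$$\mathcal E=H^2+B(m-m^0,m-m^0)+\int_S|f_1|\,t^2\,dm+\int_{S^c}W\,dm .$$

**a) We have $m(S)\le C$ and $X_1\le C\sqrt{\mathcal E}$.** Consider the $O(H^{1-n})$ half-open grid cubes $Q$ of side $H$ that meet $S$. Since $\sum m(Q)^2\le CH^{n-1}B(m,m)$, the first bound follows from the Cauchy–Schwarz inequality and (6).

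For the second, put

$$a_Q=\inf_Q|f_1|,\qquad r_Q=H+H^{(1-n)/2}\|K*(m-m^0)\|_{L^2(Q)} .$$

Then $\sum H^{n-1}r_Q^2\le C\mathcal E$. On $Q$ we have $K*m\ge cH^{1/2-n}m(Q)$. Since $f_1$ is Lipschitz, we also have $K*m^0\le CH^{-1/2}(a_Q+H)$ there. Averaging over $Q$ gives

$$m(Q)\le CH^{n-1}(a_Q+r_Q).$$

If $a_Q\le r_Q$, we use $|t|<5$. If $a_Q>r_Q$, we use the Cauchy–Schwarz inequality. In both cases,

$$\Big(\int_{Q\cap S}|t|\,dm\Big)^2\le CH^{n-1}\Big(H^{n-1}r_Q^2+\int_{Q\cap S}|f_1|t^2\,dm\Big).$$

Summing by the Cauchy–Schwarz inequality gives $X_1^2\le C\mathcal E$. Lemma 3.6 then implies

$$I_{0,0}+I_{1,0}\le C\sqrt{\mathcal E}. \tag{19}$$

**b) We have $\mathcal E\le Ch^2$.** Take the dual field

$$\zeta_0=f_1\rho(t),\qquad\zeta_1=-f_1\rho_1(t)\,\nu .$$

It satisfies $\langle\zeta,\boldsymbol\mu^f\rangle=Z$ and $|\zeta|\le|f_1|e^{-2t^2}$. Since $e^{-t^2}-e^{-2t^2}\ge ct^2$ for $|t|<5$, we deduce from (13), (17) and step a) that

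$$\int_SW\,dm\ge\langle\zeta,\boldsymbol\mu\rangle+c\int_S|f_1|t^2\,dm-CH\sqrt{\mathcal E}.$$

On the other hand, (6) and (18) give

$$B(m-m^0,m-m^0)+2\int W\,dm=B(m,m)+B(m^0,m^0)\le2Z+CH^2 .$$

Together these inequalities show that

$$c\,\mathcal E\le2\langle\zeta,\boldsymbol\mu^f-\boldsymbol\mu\rangle+CH\sqrt{\mathcal E}.$$

The residuals are $R_0=f_1\rho'(t)+O(H)$ and $R_1=O(H)$. By (19), the $O(H)$ terms contribute at most $CH\sqrt{\mathcal E}$ in Lemma 3.8. To $\eta=f_1\rho'(t)$ we apply Lemma 3.9, with $\omega=|f_1|$, $\eta_1=\rho''(0)f_1d$ and $\eta_2=0$. Using $HX_2\le5HX_1$, we arrive at

$$\mathcal E\le CLH^2+CH\sqrt{\mathcal E}+CL^{-1}\mathcal E .$$

Fixing $L$ large gives $\mathcal E\le Ch^2$. Constants may now depend on $L$.

**c) The error.** By (19), $\int_{|t|<2}e_0^2\le CHI_{0,0}\le Ch^2$. It remains to treat $\{|t|\ge2\}$.

Let $m'$ be the restriction of $m$ to $S^c$. Then

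$$B(m',m')\le B(m',m)=B(m',m-m^0)+\int_{S^c}W\,dm\le\sqrt{B(m',m')\,\mathcal E}+\mathcal E ,$$

so $B(m',m')\le Ch^2$.

Consider the $O(h^{-n})$ grid cubes $Q$ of side $\ell_0$ that meet both $\{|t|\ge2\}$ and the support of $e_0$. Their triples lie in $\{|t|>1\}$ and have bounded overlap. Hence

$$\sum_Qm(3Q\cap S)\le CX_1\le Ch,\qquad\sum_Qm'(3Q)^2\le Ch^{n-1}B(m',m')\le Ch^{n+1}.$$

Since $e_0$ is bounded and $p\le2$, (10) gives

$$\int_Qe_0^2\le C\min\Big(h^n,\big(m(3Q)+h^{n+1}\big)^p\Big)\le C\Big(h\,m(3Q\cap S)+m'(3Q)^p+h^{(n+1)p}\Big),$$

where we used $\min(h^n,x^p)\le hx$. When summed over $Q$, the first term is $O(h^2)$ and the third is $O(h^{2p})$. By Hölder's inequality, the second sums to at most

$$C\,(h^{-n})^{1-p/2}\,(h^{n+1})^{p/2}=Ch^{3p/2}.$$

For $n\le4$ we have $3p/2\ge2$. Thus $\|e_0\|_2^2\le Ch^2$, and (9) concludes the proof. ∎

## 5. Extension to operators and to finite-dimensional problems

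Let $T$ be a bounded operator from $L^2(\Omega')$ to a Hilbert space. Suppose that there are vectors $\beta_\lambda$ with $T^*\beta_\lambda=\psi_\lambda$ on $\Omega'$ for $\lambda\in\Lambda_J$, as in a wavelet-vaguelette decomposition [25]. Given $g=Tf+\xi$, put $g_\lambda=\langle g,\beta_\lambda\rangle$. Since $u_\lambda=\langle Tu,\beta_\lambda\rangle$, our discrepancy term compares $Tu$ with the significant features of $g$. Theorems 3.4 and 4.1 apply unchanged whenever $|\langle\xi,\beta_\lambda\rangle|\le\tau_\lambda/2$ for all $\lambda\in\Lambda_J$.

The minimization can also be carried out with polynomially many unknowns.

**Proposition 5.1** *Let $\epsilon=h^{n+k+1}$. Theorems 3.4 and 4.1 remain true if the minimization is restricted to chains that are continuous and piecewise multilinear on the grid of mesh $\epsilon^3$.*

**Proof of Proposition 5.1:** It suffices to find one such chain satisfying (5) for large $J$. Convolve $v^f$ with a smooth probability density $\phi_\epsilon$ of scale $\epsilon$ and compact support, and interpolate the result on the grid. Both operations preserve the bounds $|v_i|\le2$, and the supports remain in $\Omega'$.

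Interpolation changes the fields and their first derivatives by $O(\epsilon)$. Hence $m\le m^f*\phi_\epsilon+C\epsilon\,\mathbf 1_{\Omega'}dx$. By convexity and translation invariance, convolution does not increase $\Psi$. It follows that $\Psi(m)\le\Psi(m^f)+C\epsilon\le\Psi(m^f)+H^k$.

Moreover $\|v_0-f\|_1\le C\epsilon$, so $|(v_0-f)_\lambda|\le Ch^{-n/2}\epsilon\le\tau_\lambda/2$. The discrepancy term therefore vanishes, and (5) holds. ∎

## 6. Application to coding

Round each $f_\lambda$, $\lambda\in\Lambda_J$, to the nearest multiple $g_\lambda$ of $\tau_\lambda$, and transmit the indices and values for which $|g_\lambda|>\tau_\lambda$. This is a scalar wavelet coder, and it does not search for edges.

**Corollary 6.1** *In the setting of Theorem 3.4 or Theorem 4.1, and for all large $R$, this coder with a suitable $J$ uses at most $R$ bits, and the corresponding convex decoder achieves*

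$$\|v_0-f\|_2^2\le C\Big(\frac{\log R}{R}\Big)^{\alpha/(n-1)} .$$

*If $A$ is large enough, every code with $R$ bits has worst-case squared error at least $cR^{-\alpha/(n-1)}$ on $\mathcal C^\alpha_+(A)$.*

**Proof of Corollary 6.1:** The rounded coefficients satisfy (3). By Proposition 3.3, $O(N)$ of them are transmitted. Each index and each value takes one of $N^{O(1)}$ possibilities, so $O(N\log N)$ bits suffice. This proves the upper bound.

The lower bound is the classical entropy argument [6; 26]. Take $f=\mathbf 1_E$, where $E$ is a fixed ball modified by any subset of $M\asymp\ell^{1-n}$ disjoint smooth bumps of width $\ell$ and height $c\ell^\alpha$. For large $A$ these images belong to $\mathcal C_+^\alpha(A)$. Each bump has volume of order $\ell^{\alpha+n-1}$. The Varshamov–Gilbert bound gives $2^{cM}$ of these images with mutual squared distances at least $c\ell^\alpha$. If $M$ is a large enough multiple of $R$, two of them receive the same codeword, and the bound follows. ∎

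## 7. Conclusion

For images with smooth edges, the multiresolution support carries much more than the truncated wavelet series shows. One convex minimization turns $O(N)$ thresholded coefficients of a plane cartoon into an estimate with squared error $O(N^{-2})$. With smoother edges, smoother pieces and contrast bounded below, the same construction reaches the optimal exponent at every integer order and in every dimension.

The results have definite limits. Corners and junctions are excluded. For $\alpha>2$, the pieces must be $C^{2\alpha-2}$, and we do not prove the same rate for $C^\alpha$ pieces. The coefficients are selected by the thresholds (2), not by size alone, and perturbations must satisfy (3), so no minimax rate under random noise is claimed. Finally, Proposition 5.1 gives a program of polynomial size, but the design of a fast iterative shrinkage algorithm for it remains open.
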